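# Minimal Penalty and Detection Threshold for Likelihood-Based Rank Selection in Exponential Family PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exponential family PCA fits a low-rank matrix of natural parameters to binary, count or continuous data. It includes logistic PCA, one-bit matrix completion and inner-product latent space models of networks. The rank is often chosen by penalized likelihood. Existing guarantees require a penalty of larger order than the number of parameters, and the smallest valid penalty has been known only for Gaussian noise of constant variance. Here, we determine it for models with bounded, balanced factors. Each superfluous dimension raises twice the maximized log-likelihood by $(1+o(1))(\sqrt{n_1}+\sqrt{n_2})^2$ for an $n_1\times n_2$ matrix, and by $(2+o(1))n$ for a network on $n$ nodes. These values do not depend on the family, the true parameters, the sparsity or the fraction of missing entries. Consequently, AIC is consistent for non-square matrices and lies exactly on the boundary for networks. We also show that a penalty just above the minimum detects a weak dimension down to a sharp threshold, below which no method succeeds uniformly.

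## 1 Introduction

Choosing the number of latent dimensions is a basic step in fitting low-rank models, with applications in recommendation, psychometrics and network analysis. For discrete data, the low-rank structure is usually placed on the natural parameters of an exponential family [1]. One-bit matrix completion [2] and inner-product latent space models [3], [4] have this form. Likelihood inference in these models is well developed when the dimension is known [5], [6].

When the dimension is unknown, a standard approach maximizes $2\ell_k-k\pi_n$. Here $\ell_k$ is the maximized log-likelihood in dimension $k$, and $\pi_n$ is a penalty. Let $n$ be the number of nodes, or the number of rows plus columns, so that each dimension adds about $n$ parameters. Extending criteria for linear factor models [7], Chen and Li [8] proved consistency for generalized latent factor models when $\pi_n/n\to\infty$. The weakest factor must then carry information of still larger order. This leaves two questions. What is the *minimal penalty*, in the sense of Birgé and Massart [9]? And how weak a dimension can the likelihood detect?

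For Gaussian noise of constant variance, the fit is a truncated singular value decomposition, and random matrix theory answers both questions. The minimal penalty is the squared norm of the noise matrix [10], [11], and weak factors appear at the Baik–Ben Arous–Péché transition [12]. Related consistency results for AIC are given in [13].

Other families are harder. With a canonical link, the log-likelihood is a linear function of the data minus a convex term that is locally quadratic. O'Connor et al. [14] used this split to approximate a logistic embedding by an eigenvector problem, expanding around a constant edge probability. For rank selection, the expansion must be made around an unknown low-rank matrix, so every entry has its own Fisher information. The result is a weighted low-rank approximation problem, which has no spectral solution and is NP-hard in general [15], [16]. One might expect its value to depend on the unknown parameters, as the likelihood ratio does in high-dimensional logistic regression [17].

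Unequal variances have been studied for other estimators. Landa et al. [18] estimate the rank of the *mean* of a count matrix after a Sinkhorn scaling of its variances. Bayes-optimal and spectral thresholds are known for spiked matrices with a given variance profile [19], [20], building on channel universality [21]. These results do not describe the maximized likelihood of an overfitted model.

In this paper, we show that the gain from a superfluous dimension does not depend on the unknown parameters to first order. This is an analogue of Wilks' theorem, with a constant that exceeds the number of added parameters. No profile of Fisher information allows a larger gain than a constant profile. Conversely, a superfluous factor can always attain that gain, by adapting its row magnitudes to the Sinkhorn scaling of the profile. We deduce the minimal penalty, and we show that the likelihood ratio attains the minimax detection threshold for a weak dimension.

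## 2 Rank Selection in Exponential Family PCA

In this section, we define the model, compute the gain from overfitting, and derive its consequences.

### 2.1 Definitions

The numbers $R$, $C_0$, $r$, $k$ and $k_{\max}$ below are fixed, and all other quantities may depend on $n\to\infty$. Constants $C$ depend only on the fixed numbers. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_\infty$ for the largest absolute entry.

**Definition 1 (Designs).** In the *symmetric* design, $\mathcal E$ is the set of unordered pairs of distinct indices in $[n]$, and $[n]$ forms a single *side*. In the *rectangular* design, $[n]$ has two sides of sizes $n_1,n_2\ge n/C_0$, and $\mathcal E$ is the set of pairs that join them. Put

$$\Lambda=2n\quad\text{(symmetric)},\qquad \Lambda=(\sqrt{n_1}+\sqrt{n_2})^2\quad\text{(rectangular)}.$$

**Definition 2 (Data).** For $ij\in\mathcal E$, the variable $Y_{ij}$ has density $\exp(y\Theta_{ij}-\psi(\Theta_{ij}))$ with respect to a base measure. It is observed when $O_{ij}=1$, where $O_{ij}\sim\mathrm{Bernoulli}(\omega)$. All these variables are independent. We assume

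$$\psi''(0)\le C_0,\qquad |\psi'''|+|\psi''''|\le C_0\psi''\ \text{ on }\mathbb R,\qquad d:=n\omega\psi''(0)\ge\log^3n .$$

The log-likelihood is $\ell(\Theta)=\sum_{\mathcal E}O_{ij}\big(Y_{ij}\Theta_{ij}-\psi(\Theta_{ij})\big)$.

The Bernoulli, binomial, Poisson and Gaussian families are covered. Sparse networks correspond to $\psi(\theta)=\log(1+\rho_ne^\theta)$, and then $d$ has the order of the average degree.

**Definition 3 (Models).** The model $\mathcal M_k$ consists of the parameters

$$\Theta_{ij}=\alpha_i+\alpha_j+z_i\cdot z_j,\qquad z_i\in\mathbb R^k,\quad |\alpha_i|\le R,\quad \|z_i\|\le R .$$

In the rectangular design, the factors must also be *balanced*: the scatter matrices $\sum(z_i-\bar z)(z_i-\bar z)^T$ of the two sides satisfy $\frac12\Sigma_2\preceq\Sigma_1\preceq2\Sigma_2$. Put $\ell_k=\max_{\mathcal M_k}\ell$.

We fix $\Theta^*\in\mathcal M_r$, with intercepts $\alpha^*$ and factor matrix $Z\in\mathbb R^{n\times r}$. We assume that $|\alpha_i^*|,\|z_i^*\|\le R/2$, that $Z$ is centered on each side, and that $\Sigma_1=\Sigma_2$ in the rectangular design. If $r\ge1$, we also assume

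$$\max_i\,z_i^{*T}(Z^TZ)^{-1}z_i^*\le C_0/n,\qquad \sigma_r:=\lambda_{\min}(Z^TZ)\gg n/\sqrt d .$$

The first condition is incoherence. The second places the true factors above the noise level by a ratio that may diverge arbitrarily slowly. For $r=0$, put $\sigma_r=\infty$.

**Definition 4 (Information scaling).** Let $w_{ij}=\omega\psi''(\Theta^*_{ij})$ for all $i,j$, except that $w_{ij}=0$ within a side of the rectangular design. Let $c_i=1$ in the symmetric design. In the rectangular design, let $c_i=\sqrt{n_2/n_1}$ on the first side and $c_i=\sqrt{n_1/n_2}$ on the second. By Sinkhorn's theorem [22], there are $m_i>0$ such that

$$s_{ij}:=m_iw_{ij}m_j\qquad\text{satisfies}\qquad\sum_js_{ij}=c_i\ \text{ for all }i .$$

Put $M=\mathrm{diag}(m_i)$.

The nonzero $w_{ij}$ have order $d/n$, and $m_i=c_i/\sum_jw_{ij}m_j$. We may therefore take $m_i\asymp d^{-1/2}$, and the nonzero $s_{ij}$ have order $1/n$.

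**Definition 5 (Perturbations).** The data are drawn with parameter $\Theta^*+\Omega$, where $\Omega$ is symmetric and $\|\Omega\|_\infty\le C/\sqrt d$. The *strength* of $\Omega$ is $\kappa=\|B\|$, where

$$B_{ij}=\sqrt{m_im_j}\,w_{ij}\Omega_{ij}.$$

We call $\Omega$ *negligible* if $\kappa\to0$. This includes the correctly specified case $\Omega=0$. We call $\Omega=aa^T$ a *weak dimension* if the $a_i$ have arbitrary deterministic magnitudes and independent uniform signs.

### 2.2 The Likelihood Gain of a Superfluous Dimension

We analyze the following rule through a series of lemmas. The proofs are in Section 4.

> **Algorithm 1: Rank selection by penalized likelihood**
>
> **Require:** data, largest rank $k_{\max}$, penalty $\pi_n$ (proposed value: $(1+\epsilon)\Lambda$).
> 1. Compute $\ell_k$ for $0\le k\le k_{\max}$.
> 2. Return a maximizer $\hat k$ of $2\ell_k-k\pi_n$.

First, we replace the likelihood by a quadratic function. Fix $k\ge r$. Let $\xi$ be the symmetric matrix with entries $O_{ij}(Y_{ij}-\psi'(\Theta^*_{ij}))$ on $\mathcal E$ and zeros elsewhere. For symmetric $D$, put

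$$F(D)=\tfrac12\langle M^{1/2}\xi M^{1/2},D\rangle-\tfrac14\sum_{i,j}s_{ij}D_{ij}^2 .$$

Define

$$U_0=\big(\mathbf 1,\ \sqrt n\,Z(Z^TZ)^{-1/2}\big),\qquad U=d^{-1/4}M^{-1/2}U_0 .$$

Both matrices have bounded rows, and their Gram matrices on each side have eigenvalues of order $n$. Let $\mathcal D_K$ be the set of matrices

$$D=HU^T+UH^T+XX^T-SS^T,\qquad H\in\mathbb R^{n\times(r+1)},\quad X,S\in\mathbb R^{n\times(k-r)},\tag{1}$$

such that $\|H\|_F^2,\|X\|_F^2,\|S\|_F^2\le Kn$, at most $Knd^{-3/8}$ rows of $S$ are nonzero, and $\|D\|_\infty\le Kd^{7/16}$.

Here $H$ moves the true parameters, and $X$ holds the superfluous factors. The matrix $S$ removes a small submatrix on which the quadratic approximation can fail.

**Lemma 1.** *For every $\epsilon>0$ there is $K$ such that, for large $n$ and with probability at least $1-\epsilon$,*

$$\ell_k-\ell(\Theta^*)\le\sup_{\mathcal D_K}F+\epsilon n .$$

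Next, we pass to Gaussian noise. Given $\eta>0$, split each side into a bounded number of *blocks* on which $(\alpha_i^*,z_i^*)$ varies by at most $\eta$. On blocks and pairs of blocks, $w$, $m$ and $s$ vary by a factor $1+O(\eta)$. Let $\bar s$ be the average of $s$ over each pair of blocks. Its row sums are still $c_i$.

Let $G$ be a symmetric matrix with independent centered Gaussian entries of variance $(1+\mathbf 1_{i=j})\bar s_{ij}$, and put

$$\bar F(D)=\tfrac12\langle G+B,D\rangle-\tfrac14\sum_{i,j}\bar s_{ij}D_{ij}^2 .$$

In the next two lemmas, $\Omega$ is deterministic.

**Lemma 2.** *Let $\mathcal D$ be a deterministic set of symmetric matrices of rank at most $K$, with $\|D\|_F\le Kn$ and $\sup_{\mathcal D}\|D\|_\infty=o(\sqrt d)$. Then, with $C_K$ independent of $\eta$,*

$$\Big|\sup_{\mathcal D}F-\mathbb E\sup_{\mathcal D}\bar F\Big|\le C_K\eta n+o_P(n).$$

The Gaussian problem has matching upper and lower bounds.

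**Lemma 3.** *Suppose that $\Omega$ is negligible, or that $k=r$ and $\|BU\|_F=o(\sqrt n)$. Then*

$$2\,\mathbb E\sup_{\mathcal D_K}\bar F\le(r+1)n+(k-r)\Lambda+o(n).$$

Call a pair $(H,X)$ *$K$-admissible* if:

- all entries are at most $K\sqrt{\log n}$ in absolute value, and $\|H\|_F^2\le Kn$;
- on each side, every column of $X$ has squared norm in $[n/K,Kn]$;
- on each block, the columns of $X$ are orthogonal to each other and to those of $U$.

**Lemma 4.** *For every large integer $T$ there is $K$, independent of $\eta$, with the following property. With probability tending to one, there is a $K$-admissible pair for which $D=HU^T+UH^T+XX^T$ satisfies:*

*(a) $2\bar F(D)\ge(r+1)n+(k-r)\Lambda-Cn/T$, if $\Omega$ is negligible;*

*(b) $2\bar F(D)\ge(r+1)n+\Lambda\big(1+\frac{\kappa-1}{CT}-\frac C{T^2}\big)$, if $k=r+1$ and $\Omega$ is a weak dimension with $\kappa\ge1$.*

Together, the lemmas give the main result.

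**Theorem 1.** *If $\Omega$ is negligible, then for every fixed $k\ge r$,*

$$2\big(\ell_k-\ell(\Theta^*)\big)=(r+1)n+(k-r)\Lambda+o_P(n).$$

*In particular, $2(\ell_{k+1}-\ell_k)/\Lambda\to1$ in probability.*

**Theorem 2 (Minimal penalty).** *Let $\Omega$ be negligible and $k_{\max}>r$.*

*(a) If $\liminf\pi_n/\Lambda>1$ and $\pi_n=o(d\sigma_r^2/n)$, then $\Pr(\hat k=r)\to1$. The second condition holds whenever $\pi_n=O(n)$.*

*(b) If $\limsup\pi_n/\Lambda<1$, then $\Pr(\hat k=k_{\max})\to1$.*

AIC has $\pi_n=(2+o(1))n$, and in the rectangular design $2n-\Lambda=(\sqrt{n_1}-\sqrt{n_2})^2$. AIC is therefore consistent whenever $n_1/n_2$ stays away from one. For networks and square matrices, it equals the minimal penalty to first order. In both designs, a fixed-level test that compares $2(\ell_{r+1}-\ell_r)$ with a $\chi^2_n$ quantile rejects the true rank with probability tending to one.

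**Remark 1.** Balance cannot be dropped from Definition 3. Take fully observed Bernoulli data with $\Theta^*=0$, $n_2=36n_1$ and $R=4$. Without balance, one dimension can memorize the first row. Give that row the factor $R$, give the other rows $0$, and give column $j$ the factor $R(2Y_{1j}-1)$. This raises twice the log-likelihood by at least $2(\log2-e^{-8})n_2-o_P(n)$, which is about $1.386\,n_2$. In comparison, $\Lambda\approx1.361\,n_2$.

### 2.3 Detection of a Weak Dimension

A smaller penalty lets the rule detect weaker dimensions.

**Theorem 3.** *For every $\kappa_0>1$ there is $\epsilon>0$ with the following property. If $\Omega$ is a weak dimension of strength at least $\kappa_0$, then*

$$\Pr\big(2(\ell_{r+1}-\ell_r)>(1+\epsilon)\Lambda\big)\to1 .$$

By Theorem 1, the same event has vanishing probability under every negligible perturbation. The test uses no knowledge of $\Theta^*$ or $M$. Even with that knowledge, the threshold cannot be lowered.

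**Theorem 4.** *Fix $\kappa\in(0,1)$. Let $\mathbb P_1$ be the law of the data under the weak dimension with $a_i^2=\kappa m_i$, which has strength $\kappa$. Let $\mathbb P_0$ be the law under $\Omega_{ij}=\pm|a_ia_j|$ with an independent sign for each pair, a perturbation of strength $o_P(1)$.*

*Then $\mathbb P_1$ is contiguous to $\mathbb P_0$. If $d\asymp n$, it is also contiguous to the law with $\Omega=0$.*

Thus a rule that returns $r$ with probability tending to one under these null laws also returns $r$ under $\mathbb P_1$.

**Remark 2.** For Poisson networks, and for logistic networks with $\rho_n\to0$, the threshold can be stated without the scaling. There $w_{ij}$ is asymptotically proportional to the positive semidefinite kernel $e^{\Theta^*_{ij}}$, so $s\succeq\mathbf 1\mathbf 1^T/n-o(1)I$.

Put $b_i=a_i^2/m_i$. Then $\kappa\ge\sum_ib_i/n-o(1)$, and the test vector $\sqrt b$ gives $\kappa\ge b^Tsb/\sum_ib_i$. Hence $\kappa^2\ge b^Tsb/n-o(1)$. The Kullback–Leibler divergence between the parameters $\Theta^*+aa^T$ and $\Theta^*$ is $(1+o(1))b^Tsb/4$. The likelihood therefore detects every weak dimension whose divergence per node stays above $1/4$ by a fixed margin. The undetectable dimension of Theorem 4 has divergence $\kappa^2/4$ per node.

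## 3 Discussion

We computed the first-order gain from overfitting the rank in exponential family PCA. It determines the minimal penalty, which was previously known only for Gaussian noise of constant variance. It also reduces the signal needed by a likelihood criterion from a diverging multiple of the noise level to the minimax threshold.

Several questions remain. The theorems concern likelihoods maximized to within $o(n)$, for a bounded range of ranks, and they do not address the cost of this maximization. Deciding whether AIC is consistent for networks, or calibrating a test at a fixed level, requires the second-order term in Theorem 1. Theorem 3 shows that a weak dimension is detected, but not that exactly one dimension is added. Finally, when $d=o(n)$, the lower bound in Theorem 4 holds against a negligibly perturbed null, and we do not claim it against the exact null.

## 4 Proofs

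We first collect some estimates. The assumptions give $\psi''(\theta+t)=\psi''(\theta)e^{O(|t|)}$. With $\bar\xi=\xi-\mathbb E\xi$, it follows that on $\mathcal E$,

$$\mathbb E\xi_{ij}=w_{ij}\Omega_{ij}+O(1/n),\qquad \mathrm{Var}\,\xi_{ij}=(1+o(1))w_{ij},\qquad \mathbb E\,\bar\xi_{ij}^2e^{|\bar\xi_{ij}|}\le Cd/n .\tag{2}$$

The last bound uses $x^2e^{|x|}\le C(\cosh2x-1)$ and $\log\mathbb Ee^{\pm2(Y-\mathbb EY)}\le C\psi''(0)$.

By [23] and symmetrization, a symmetric matrix with independent centered entries satisfies

$$\mathbb E\|\bar\xi\|\le C\,\mathbb E\max_i\Big(\sum_j\bar\xi_{ij}^2\Big)^{1/2}+C\sqrt{\log n}\;\mathbb E\|\bar\xi\|_\infty .$$

By (2), the right side is $O(\sqrt d+\log^{3/2}n)$. Hence $\|\xi\|=O_P(\sqrt d)$. The same bound holds for the matrix with entries $(O_{ij}-\omega)\psi''(\Theta^*_{ij})$ on $\mathcal E$.

If $\Delta$ has bounded rank, then so does its entrywise square. Uniformly over such $\Delta$, we therefore have

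$$\sum_{\mathcal E}O_{ij}\psi''(\Theta^*_{ij})\Delta_{ij}^2=\sum_{\mathcal E}w_{ij}\Delta_{ij}^2+O_P(\sqrt d)\,\|\Delta\|_\infty\|\Delta\|_F .\tag{3}$$

Taylor's formula gives

$$\ell(\Theta^*+\Delta)-\ell(\Theta^*)=\sum_{\mathcal E}\xi_{ij}\Delta_{ij}-\frac12\sum_{\mathcal E}O_{ij}\psi''(\Theta^*_{ij})\Delta_{ij}^2\,e^{O(|\Delta_{ij}|)} .\tag{4}$$

For $\Theta\in\mathcal M_k$, view $\Delta=\Theta-\Theta^*$ as an $n\times n$ or $n_1\times n_2$ matrix, according to the design. Its entries are bounded, so

$$\ell(\Theta)-\ell(\Theta^*)\le O_P(\sqrt d)\|\Delta\|_F-\frac d{Cn}\|\Delta\|_F^2+Cd .\tag{5}$$

The term $Cd$ accounts for the unobserved diagonal.

If $\Delta$ is symmetric of bounded rank, with $\|\Delta\|_F=O(n/\sqrt d)$ and $\|\Delta\|_\infty=o(1)$, then (3) and (4) give, uniformly,

$$\ell(\Theta^*+\Delta)-\ell(\Theta^*)=F(M^{-1/2}\Delta M^{-1/2})+o_P(n).\tag{6}$$

The right side changes by $o_P(n)$ when $\Delta$ changes by a matrix of bounded rank and Frobenius norm $o(n/\sqrt d)$.

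### Proof of Lemma 1

We work on an event of probability at least $1-\epsilon/2$ on which the $O_P$ terms above are bounded. Implicit constants in this proof may depend on $\epsilon$. Let $(\hat\alpha,\hat Z)$ attain $\ell_k$. Since $\ell_k\ge\ell(\Theta^*)$, inequality (5) gives $\|\Delta\|_F=O(n/\sqrt d)$.

*Step 1: normalizing the factors.* Center $\hat Z$ on each side, absorbing the means into $\hat\alpha$.

In the rectangular design, let $W\succ0$ solve $W\Sigma_1W=\Sigma_2$ on the common range of the scatter matrices. Testing this equation on eigenvectors of $W$ shows that the squared eigenvalues of $W$ lie in $[1/2,2]$. Multiply the factors of the two sides by $W^{1/2}$ and $W^{-1/2}$, which makes the scatter matrices equal. Also shift the intercepts of the two sides in opposite directions, so that $\hat\alpha-\alpha^*$ has mean zero on the first side.

These operations preserve the fitted parameter and keep all rows bounded. The intercept part of $\Delta$ is now orthogonal to its factor part. It follows that

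$$\|\hat\alpha-\alpha^*\|^2=O(n/d),\qquad\|N\|_F=O(n/\sqrt d),\quad\text{where }N=\hat Z\hat Z^T-ZZ^T .$$

In the rectangular design, the second bound is immediate only for the off-diagonal block $N_{12}$. To extend it, let $J_0$ be the diagonal matrix with entries $\pm1$ according to side. Equal scatter matrices give $\langle N,J_0NJ_0\rangle=-2\|\hat Z^TJ_0Z\|_F^2\le0$. Hence $\|N\|_F^2\le4\|N_{12}\|_F^2$.

*Step 2: separating the superfluous factors.* We use the Procrustes argument of [24]. Put $Z_0=(Z,0)\in\mathbb R^{n\times k}$, and rotate $\hat Z$ so that $Z_0^T\hat Z$ is symmetric positive semidefinite. Write $E=\hat Z-Z_0=(H_0,X_0)$. Expanding gives

$$\|N\|_F^2=\|E^TE+\sqrt2Z_0^TE\|_F^2+2\|Z_0E^T\|_F^2+(4-2\sqrt2)\,\mathrm{tr}(E^TE\,Z_0^TE).$$

Since $Z_0^TE\succeq-Z_0^TZ_0$, this is at least $(2\sqrt2-2)\|ZH_0^T\|_F^2$. So $\|ZH_0^T\|_F$, and then $\|EE^T\|_F$, are $O(n/\sqrt d)$.

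Put $H_1=\big(\hat\alpha-\alpha^*,\ H_0(Z^TZ/n)^{1/2}\big)$, and extend $\Delta$ to all pairs by

$$\Delta=H_1U_0^T+U_0H_1^T+X_0X_0^T+H_0H_0^T.\tag{7}$$

The matrices $H_0,H_1,X_0$ have bounded rows, and

$$\|H_1\|_F^2=O\Big(\frac nd\Big),\qquad\|X_0\|_F^2=O\Big(\frac n{\sqrt d}\Big),\qquad\|H_0\|_F^2=O\Big(\frac{n^2}{d\sigma_r}\Big)=o\Big(\frac n{\sqrt d}\Big).$$

*Step 3: removing large entries.* Let $\delta=d^{-1/16}$. Let $I$ index the rows of $H_1$ with norm above $\delta$. Let $J\supseteq I$ also include the rows of $H_0$ or $X_0$ with norm above $\delta$. Then $|I|=O(nd^{-7/8})$ and $|J|\le j_0$, where $j_0\asymp nd^{-3/8}$.

Let $H_I$ keep only the rows of $H_1$ in $I$, and let $X_J$ keep only the rows of $X_0$ in $J$. Put

$$\Delta'=(H_1-H_I)U_0^T+U_0(H_1-H_I)^T+X_0X_0^T-X_JX_J^T .$$

Then $\|\Delta'\|_\infty=O(\delta)$, and $M^{-1/2}\Delta'M^{-1/2}\in\mathcal D_K$ for large $K$. We compare the two sums in (4) for $\Delta$ and $\Delta'$.

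*Step 4: the second sum.* Let $\mathcal B$ consist of the pairs that meet $I$ or lie inside $J$. Let $\Delta''$ equal $\Delta$ outside $\mathcal B$ and zero on $\mathcal B$. Replacing $\Delta$ by $\Delta''$ can only decrease the second sum.

The matrix $\Delta''$ has bounded rank and entries $O(\delta)$. Moreover,

$$\|\Delta''-\Delta'\|_F^2=O\big(\|H_0\|_F^4+|I|\,\|X_0\|_F^2+|J|\,\|H_1\|_F^2\big)=o(n^2/d).$$

By (3), the second sum for $\Delta$ is at least $\sum_{\mathcal E}w_{ij}\Delta_{ij}'^2-o(n)$.

*Step 5: the first sum.* It remains to show that $\langle\xi,\Delta-\Delta'\rangle=o_P(n)$. There are three terms.

First, $|\langle\xi,H_0H_0^T\rangle|\le\|\xi\|\|H_0\|_F^2=o(n)$.

Second, the rows of $\xi U_0$ have fourth moments $O(d^2)$. By Cauchy–Schwarz, those in $I$ have total squared norm $O_P(d\sqrt{n|I|})=o_P(nd)$. Hence $\langle\xi,H_IU_0^T\rangle=o_P(n)$.

Third, $X_J$ has bounded rows. So $|\langle\xi,X_JX_J^T\rangle|$ is at most a constant times the maximum of $u^T\xi u'$ over vectors in $\{0,\pm1\}^n$ with at most $j_0$ nonzero entries. There are $e^{O(j_0\log d)}$ such pairs of vectors. By (2) and Bernstein's inequality, the maximum is

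$$O_P\Big(\sqrt{(d/n)j_0^3\log d}+j_0\log d+j_0^2\sqrt d/n\Big)=o_P(n).\qquad\blacksquare$$

### Proof of Lemma 2

We use the interpolation method for universality of [25]. Replace $\mathcal D$ by an $\epsilon n$-net in Frobenius norm. The rank is bounded, so the net can be taken inside $\mathcal D$ with size $e^{O(n)}$. The two suprema change by $O_P(\epsilon n)$, and the expectation changes by $O(\epsilon n)$. It suffices to treat the net.

Write $\Delta=M^{1/2}DM^{1/2}$, so that $\|\Delta\|_\infty\le\delta=o(1)$ and $(d/n)\|\Delta\|_F^2=O(n)$. Then $F(D)=f(D)+\sum_{e\in\mathcal E}\bar\xi_e\Delta_e$, with $f$ deterministic. By the Efron–Stein inequality, the maximum has variance $O(\delta^2nd)=o(n^2)$. We therefore only need to compare expectations.

Let $g_e$ be independent centered Gaussians with the variances $v_e$ of $\bar\xi_e$. For $\beta=\delta^{-1/3}$, put

$$\Psi(x)=\beta^{-1}\log\sum_D\exp\Big(\beta f(D)+\beta\sum_ex_e\Delta_e\Big).$$

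This is within $O(n/\beta)$ of the corresponding maximum. Let $\langle\cdot\rangle_x$ denote the average over $D$ with weights proportional to the summands. Then $|\partial_e^3\Psi|\le2\beta^2\delta\langle\Delta_e^2\rangle_x$. Changing $x_e$ by $y$ changes this average by a factor of at most $e^{2\beta\delta|y|}$.

Along the path $x(u)=\sqrt u\,\bar\xi+\sqrt{1-u}\,g$, Gaussian integration by parts gives

$$\frac{\mathrm d}{\mathrm du}\mathbb E\Psi(x(u))=\frac12\sum_e\mathbb E\big[u^{-1/2}\bar\xi_e\,\partial_e\Psi-v_e\,\partial_e^2\Psi\big].$$

Expand the term indexed by $e$ around $\bar\xi_e=0$. The leading terms cancel. By (2), the remainder is at most $C(d/n)\beta^2\delta$ times the expectation of $\langle\Delta_e^2\rangle$ at $\bar\xi_e=0$. Since $\mathbb Ee^{-|\bar\xi_e|}\ge1/C$, that expectation is at most $C\,\mathbb E\langle\Delta_e^2\rangle_{x(u)}$. Summing over $e$ bounds the derivative by $O(\beta^2\delta n)=o(n)$.

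We may thus replace $\bar\xi$ by $g$. Build $M^{1/2}gM^{1/2}$ and $G$ from the same standard Gaussians. Their difference has expected operator norm $O(\eta)+o(1)$. Also, $\|M^{1/2}(\mathbb E\xi)M^{1/2}-B\|=o(1)$ and $|s_{ij}-\bar s_{ij}|\le C\eta/n$. These three replacements change the expected supremum by at most $C_K\eta n+o(n)$. $\blacksquare$

### Proof of Lemma 3

Under either hypothesis, $\langle B,D\rangle=o(n)$ uniformly, so we may take $B=0$. We also drop the bound on $\|D\|_\infty$.

*Step 1: fixing $S$.* The possible matrices $S$ have an $\epsilon\sqrt n$-net of size $e^{o(n)}$. For fixed $S$, the supremum over $(H,X)$ is an $O(\sqrt n)$-Lipschitz function of the standard Gaussians that define $G$. It exceeds its median by $\epsilon n$ with probability at most $e^{-\epsilon^2n/C_K}$. The full supremum is concentrated in the same way. It therefore suffices to prove the bound in probability for an arbitrary deterministic sequence of matrices $S$.

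Let $P$ be the block-diagonal projection whose range, on each block, is spanned by the columns of $U$ and $S$. It has bounded rank, so $\|PGP\|=o_P(1)$. Write $V^\perp=(I-P)V$. Lower-case letters denote rows.

*Step 2: an operator inequality.* We use two published results about a symmetric Gaussian matrix $\mathbf G=A_0+\sum_lg_lA_l$ of size $p$ and its free analogue $\mathbf G_{\rm free}$. Let $\sigma^2=\|\sum_lA_l^2\|$, and let $\nu^2$ be the operator norm of the covariance of the entries of $\mathbf G$.

By [26], with probability at least $1-e^{-t^2}$,

$$\lambda_{\max}(\mathbf G)\le\lambda_{\max}(\mathbf G_{\rm free})+C\big(\sqrt{\nu\sigma}\,\log^{3/4}p+\nu t\big).$$

By [27], for every $\Xi\succ0$,

$$\lambda_{\max}(\mathbf G_{\rm free})\le\lambda_{\max}\Big(A_0+\Xi^{-1}+\sum_lA_l\Xi A_l\Big).$$

Take $\sum_lg_lA_l=\tilde G:=G\otimes I_{k+1}$, for which $\sigma=O(1)$ and $\nu=O(n^{-1/2})$. Choose $A_0$ so that the last matrix is zero. This gives

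$$\tilde G\preceq\Xi^{-1}+\mathbb E[\tilde G\Xi\tilde G]+o_P(1)I .$$

Let $Q_i\succ0$ be matrices of size $k+1$ that are constant on blocks. Let $\Xi$ be block-diagonal, equal on block $b$ to $(I-P_b)\otimes Q_b^{-1}+n^{1/4}P_b\otimes I$. The $(i,l)$ entry of $\mathbb E[\tilde G\Xi\tilde G]$, a matrix of size $k+1$, is

$$\mathbf 1_{i=l}\sum_j\bar s_{ij}\Xi_{jj}+\bar s_{il}\Xi_{li}.$$

The second terms form a matrix of Frobenius norm $o(1)$. Since $P$ has bounded rank, $\sum_j\bar s_{ij}\Xi_{jj}=\sum_j\bar s_{ij}Q_j^{-1}+o(1)$. Hence, for all $V\in\mathbb R^{n\times(k+1)}$,

$$\langle G,VV^T\rangle\le\sum_iv_i^{\perp T}Q_iv_i^\perp+\sum_i\mathrm{tr}\Big(Q_i^{-1}\sum_j\bar s_{ij}v_jv_j^T\Big)+o_P(1)\|V\|_F^2 .\tag{8}$$

There are boundedly many blocks. By a finite net, (8) holds uniformly over $Q_i$ in any compact set of positive definite matrices. The $Q_i$ may therefore depend on $V$.

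*Step 3: the linear term.* For $D$ as in (1), put $\zeta_i=(h_i^\perp,x_i^\perp)$, and let $f_j$ be the rows of $(U,PX)$. Define

$$\Phi_i=\sum_j\bar s_{ij}f_jf_j^T,\qquad\Gamma_i=\sum_j\bar s_{ij}(0,x_j^\perp)(0,x_j^\perp)^T .$$

These matrices are bounded and constant on blocks, and $\mathrm{rank}\,\Gamma_i\le k-r$. Orthogonality on blocks gives $\sum_j\bar s_{ij}(u_j,x_j)(u_j,x_j)^T=\Phi_i+\Gamma_i$.

For a large constant $t$, take $V=(tU+H^\perp/t,\ X)$. Then $\langle G,VV^T\rangle=\langle G,D\rangle+O_P(n/t^2)+o_P(n)$. Apply (8) with $Q_i$ multiplied on both sides by $\mathrm{diag}(tI_{r+1},I_{k-r})$. Letting $t\to\infty$ after $n\to\infty$ gives

$$\langle G,D\rangle\le\sum_i\zeta_i^TQ_i\zeta_i+\sum_i\mathrm{tr}\big(Q_i^{-1}(\Phi_i+\Gamma_i)\big)+o_P(n).\tag{9}$$

*Step 4: the quadratic term.* Put $\gamma_i=1/(1+c_i)$. Then $\gamma_i+\gamma_j=1$ whenever $\bar s_{ij}\ne0$, and $\sum_i1/\gamma_i=\Lambda$.

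Multiplying $D$ on each side by $P$ or $I-P$ splits it into four matrices, which are orthogonal on every pair of blocks. The matrix $(I-P)DP$ has entries $\zeta_i\cdot f_j$, and $(I-P)D(I-P)$ has entries $x_i^\perp\cdot x_j^\perp$. Discarding $PDP$ gives

$$\frac12\sum_{i,j}\bar s_{ij}D_{ij}^2\ge\sum_{i,j}\bar s_{ij}\Big[(\zeta_i\cdot f_j)^2+\gamma_i(x_i^\perp\cdot x_j^\perp)^2\Big]=\sum_i\zeta_i^T(\Phi_i+\gamma_i\Gamma_i)\zeta_i .\tag{10}$$

Choose $Q_i=\Phi_i+\gamma_i\Gamma_i+\epsilon I$. If $0\preceq Q'\preceq Q_i$, then $\mathrm{tr}(Q_i^{-1}Q')\le\mathrm{rank}\,Q'$. Applying this to $\Phi_i+\gamma_i\Gamma_i$ and to $\gamma_i\Gamma_i$ gives

$$\mathrm{tr}\big(Q_i^{-1}(\Phi_i+\Gamma_i)\big)\le k+1+(1/\gamma_i-1)(k-r).$$

Subtracting (10) from (9), we obtain

$$2\bar F(D)\le(r+1)n+(k-r)\Lambda+2\epsilon Kn+o_P(n).$$

Since $\epsilon$ is arbitrary, the lemma follows. $\blacksquare$

### Proof of Lemma 4

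We reveal $G$ in stages, using the conditioning technique of [28]. Related constructions for multi-species spin glasses appear in [29].

Let $L$ be a direct sum of subspaces of the blocks, with bounded total dimension, chosen from the information revealed so far. Let $P^\perp$ project onto $L^\perp$. Conditionally on the action of $G$ on $L$, the matrix $P^\perp GP^\perp$ has the same law as for an independent copy of $G$. This holds because the variances are constant on pairs of blocks.

*Step 1: the matrix $H$.* Initially, let $L$ be spanned by the restrictions of the columns of $U$ to the blocks. Put $\Phi_i=\sum_j\bar s_{ij}u_ju_j^T$, whose eigenvalues are bounded above and below. Then $P^\perp GU$ is distributed as the projection of a matrix with independent $N(0,\Phi_i)$ rows. Call its rows $g_i$, and set $h_i=\Phi_i^{-1}g_i$.

In case (a), $\|BU\|_F=o(\sqrt n)$. In case (b), the random signs give $\mathbb E\|BU\|_F^2=O(1)$. In both cases,

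$$2\bar F(HU^T+UH^T)=\sum_ig_i^T\Phi_i^{-1}g_i+o_P(n)=(r+1)n+o_P(n).$$

We build the columns of $X$ one at a time. Each is orthogonal to the current $L$ and lies in the next one. All cross terms in the quadratic part of $\bar F$ then vanish, so the contributions of $H$ and of the columns add.

*Step 2: a starting vector.* Put $A=\mathrm{diag}(c_i)$ and $\lambda=c_i^{1/2}+c_i^{-1/2}$, which does not depend on $i$.

In case (a), let $y^0$ be the projection onto $L^\perp$ of an independent standard Gaussian vector.

In case (b), $B$ is a nonnegative matrix conjugated by the random signs. It has a unit eigenvector $\varphi$ with eigenvalue $\kappa$, whose entries are those signs times deterministic magnitudes. The eigenvector equation gives $\|\varphi\|_\infty=O(n^{-1/2})$. Put $y^0=\sqrt n\,P^\perp A^{1/4}\varphi$. Because of the signs, the projection removes a vector of norm $O_P(1)$. Since $c_ic_j=1$ wherever $B_{ij}\neq0$,

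$$y^{0T}By^0=\kappa n+o_P(n),\qquad y^{0T}A^{-1/2}y^0=n+o_P(n).\tag{11}$$

*Step 3: a chain of vectors.* For $t=0,\dots,T-1$, add the block restrictions of $y^t$ to $L$, reveal $G$ on $L$, and put

$$y^{t+1}=P^\perp GA^{-1/2}y^t=P^\perp A^{1/2}Gy^t .$$

Given the past, $y^{t+1}$ is distributed as the projection of a vector with independent centered Gaussian entries, of variances $\sum_j\bar s_{ij}(y_j^t)^2/c_j$. In particular, its entries are $O(\sqrt{\log n})$ with high probability.

Let $n_b$ be the size of block $b$, and put $q_b^t=\|y_b^t\|^2/n$. Up to $o_P(1)$, the vector $q^t$ evolves by the Markov kernel that moves from block $b'$ to block $b$ with probability $n_b\bar s_{bb'}/c_{b'}$. In the rectangular design, each step exchanges the masses of the two sides.

Put $e_t=y^{tT}A^{-1/2}y^t$. It follows that $e_t+e_{t+1}=\lambda\|y^t\|^2+o_P(n)$. The construction also gives

$$y^{tT}Gy^{t-1}=e_t,\qquad y^{tT}Gy^t=o_P(n),\qquad y^{tT}Gy^{t'}=0\quad(|t-t'|\ge2).$$

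Let $\tau_t=1-t/T$ and $x=\sum_{t<T}\tau_ty^t$. On each side, $x$ has squared norm of order $Tn$. Using $2\tau_{t-1}\tau_t=\tau_{t-1}^2+\tau_t^2-T^{-2}$, we get

$$x^TGx=\lambda\|x\|^2-e_0-O(n/T)+o_P(n).\tag{12}$$

In case (a), $x^TBx=o_P(n)$. In case (b), $\|B\|_F=O(1)$ implies $\|By^t\|=O_P(1)$ for $t\ge1$. Hence $x^TBx=\kappa n+o_P(n)$.

*Step 4: the quadratic term.* Call a vector indexed by blocks *flat* if it is proportional to $n_b$ on each side. The kernel preserves flat vectors. Its transition probabilities to the blocks of the target side are at least $n_b/(Cn)$. So $q^t$ approaches the flat vector with the same side totals at a geometric rate, which is independent of $\eta$.

Consequently, $\|x_b\|^2=n(\bar q_b+q'_b)$, where $\bar q$ is flat, $q'$ sums to zero on each side, and $\|q'\|_1\le C+o_P(1)$. The row sums of $\bar s$ are constant on each side, so the cross term between $\bar q$ and $q'$ vanishes.

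The flat part contributes $\|x\|^4/n$ in the symmetric design, and at most $\|x\|^4/(2\sqrt{n_1n_2})$ in the rectangular design. Both values equal $\lambda^2\|x\|^4/(2\Lambda)$. Thus

$$\sum_{i,j}\bar s_{ij}x_i^2x_j^2\le\frac{\lambda^2\|x\|^4}{2\Lambda}+Cn+o_P(n).\tag{13}$$

*Step 5: scaling.* Take $\sqrt\mu\,x$ as the column of $X$, with the best $\mu$, which has order $1/T$. Its contribution to $2\bar F$ is

$$\frac{\big(x^T(G+B)x\big)^2}{2\sum_{i,j}\bar s_{ij}x_i^2x_j^2}.$$

By (12) and (13), this is at least $\Lambda(1-C/T)$ in case (a). In case (b), (11) shows that it is at least

$$\Lambda\,\frac{\Big(1+\frac{(\kappa-1-C/T)\,n}{\lambda\|x\|^2}\Big)^2}{1+C/T^2}.$$

Since $\|x\|^2\asymp Tn$, this gives the stated bound. $\blacksquare$

### Proof of Theorem 1

The upper bound follows from Lemmas 1, 2 and 3, by letting $\eta\to0$ and then $\epsilon\to0$.

For the lower bound, let $\mathcal D$ consist of $0$ and the matrices $D=HU^T+UH^T+XX^T$ of all $K$-admissible pairs. Their entries are $O(\log n)=o(\sqrt d)$, so Lemma 2 applies. Since $\sup_{\mathcal D}\bar F\ge0$, Lemma 4(a) also bounds the expectation of this supremum from below. Hence

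$$2\sup_{\mathcal D}F\ge(r+1)n+(k-r)\Lambda-Cn/T-C_K\eta n-o_P(n).$$

We now realize each $D\in\mathcal D$ within $\mathcal M_k$. Define $\hat\alpha$, $H_0$ and $X_0$ by

$$\big(\hat\alpha-\alpha^*,\ H_0(Z^TZ/n)^{1/2}\big)=d^{-1/4}M^{1/2}H,\qquad X_0=M^{1/2}X,$$

and put $\hat Z=(Z+H_0,X_0)$. Every row of the parameters moves by $O(d^{-1/4}\sqrt{\log n})=o(1)$, so the bounds in Definition 3 hold.

In the rectangular design, rescale the two halves of each column of $X_0$ by reciprocal bounded factors, so that their norms agree. This does not change the parameter on $\mathcal E$. Recall that $m$ varies by a factor $1+O(\eta)$ on each block. On each side, the columns of $X_0$ therefore have cosine $O(\eta)$ with each other and with every vector in the span of $U_0$. Also, $\|H_0\|_F^2=o(\sigma_r)$. Both scatter matrices are thus within a factor $1+O(\eta)+o(1)$ of one block-diagonal matrix, and the factors are balanced for small $\eta$.

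By (7), the parameter is $\Theta^*+M^{1/2}DM^{1/2}+H_0H_0^T$, and $\|H_0\|_F^2=o(n/\sqrt d)$. By (6),

$$\ell_k-\ell(\Theta^*)\ge\sup_{\mathcal D}F-o_P(n).\tag{14}$$

Let $\eta\to0$ and then $T\to\infty$. $\blacksquare$

### Proof of Theorem 2

Let $k<r$ and $\Theta\in\mathcal M_k$. After double centering, $\Theta$ has rank at most $k$, while the $r$-th singular value of $\Theta^*$ is at least $\sigma_r/2$. So $\|\Delta\|_F\ge\sigma_r/2\gg n/\sqrt d$. By (5), with high probability,

$$\ell_k\le\ell(\Theta^*)-\frac{d\sigma_r^2}{Cn}\le\ell_r-\frac{d\sigma_r^2}{Cn}.$$

Since $d\sigma_r^2/n\gg n$, no $k<r$ is selected in either case.

For $k\ge r$, Theorem 1 shows that each added dimension changes the criterion by $\Lambda-\pi_n+o_P(n)$. This is negative in case (a) and positive in case (b). $\blacksquare$

### Proof of Theorem 3

Condition on the signs. With high probability, $\|BU\|_F\le n^{1/4}$. Lemmas 1, 2 and 3 with $k=r$ then give

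$$2\big(\ell_r-\ell(\Theta^*)\big)\le(r+1)n+o_P(n).$$

Choose $T$ so that $3\epsilon:=\frac{\kappa_0-1}{CT}-\frac C{T^2}$ is positive. The derivation of (14) holds for every perturbation. Together with Lemmas 2 and 4(b), it gives, for small $\eta$,

$$2\big(\ell_{r+1}-\ell(\Theta^*)\big)\ge(r+1)n+(1+2\epsilon)\Lambda-o_P(n).$$

Subtracting proves the claim. $\blacksquare$

### Proof of Theorem 4

The matrix $s$ has the positive eigenvector $(\sqrt{c_i})$ with eigenvalue one, so $\|s\|=1$. Under $\mathbb P_1$, the matrix $B$ is $\kappa s$ conjugated by signs, and its norm is $\kappa$. Under $\mathbb P_0$, it has independent centered entries of size $O(1/n)$, and its norm is $o_P(1)$.

We bound a second moment, as in [30]. For a pair $ij$, put $\theta=\Theta^*_{ij}$ and $t=|a_ia_j|$. Given the signs $\varepsilon_i$ of $a$, the likelihood ratio of this pair with respect to $\mathbb P_0$ is $1+\varepsilon_i\varepsilon_jo_{ij}$, where

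$$o_{ij}=O_{ij}\tanh\Big(tY_{ij}-\tfrac12\big[\psi(\theta+t)-\psi(\theta-t)\big]\Big).$$

Let $J_{ij}=\mathbb E_0o_{ij}^2$ on $\mathcal E$, and let $J_{ij}=0$ elsewhere. Since $|\tanh x|\le|x|$,

$$0\le J_{ij}\le(1+o(1))t^2w_{ij}=(1+o(1))\kappa^2s_{ij}.$$

Hence $\|J\|\le\kappa^2+o(1)$, $\|J\|_F=O(1)$ and $\mathrm{tr}\,J=0$.

Let $\varepsilon$ be a uniform sign vector and $g$ a standard Gaussian vector. Then

$$\mathbb E_0\Big(\frac{\mathrm d\mathbb P_1}{\mathrm d\mathbb P_0}\Big)^2=\mathbb E\prod_{\mathcal E}(1+\varepsilon_i\varepsilon_jJ_{ij})\le\mathbb Ee^{\varepsilon^TJ\varepsilon/2}\le\mathbb Ee^{g^TJg/2}=\det(I-J)^{-1/2}=O(1).$$

The second inequality holds term by term in the power series, because $J$ has nonnegative entries and Gaussian moments dominate those of signs. A bounded second moment implies contiguity.

Now let $d\asymp n$. For one pair, the $\chi^2$ divergence of $\mathbb P_0$ from the law with $\Omega=0$ is

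$$\frac\omega4\sum_{u,u'\in\{t,-t\}}\Big(e^{\psi(\theta+u+u')-\psi(\theta+u)-\psi(\theta+u')+\psi(\theta)}-1\Big).$$

The terms of order $t^2$ and $t^3$ cancel, so this is $O(t^4)=O(n^{-2})$. Both laws are products over $O(n^2)$ pairs, so their total $\chi^2$ divergence is bounded. Contiguity is transitive, and the second claim follows. $\blacksquare$
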